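# PAC-Bayesian Lower Bounds for Factorized Posteriors of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks are commonly trained by minimizing a PAC-Bayesian bound over a restricted family of posteriors. In wide networks the mean-field family can ignore the data, and a natural remedy is to add dependence between the weights. However, it has not been known how much dependence is needed. We study this question for fully connected classifiers of fixed depth and large width $n$, with a Lipschitz activation, the standard centered Gaussian prior, and inputs of unit norm. Let the posterior density be a product of arbitrary factors, none of which involves all the layers. We prove that its prediction is nearly independent of the input unless its KL-divergence from the prior is $\Omega(\log n)$. The threshold rises to $\Omega(n^{1/3})$ if some three layers do not appear together in a factor, and to $\Omega(n^{1/2})$ if some two do not. Hence, among families defined by a factorization over layers, only the unrestricted one can learn from a number of samples that is independent of the width. The proof bounds the input gradient with tools from multiparty communication complexity.

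## 1 Introduction

PAC-Bayesian theory supplies both a risk certificate and a training objective for Bayesian neural networks (BNNs). The paper *PAC-Bayesian Neural Network Bounds* (see also Adi et al., 2020) studied this objective for the negative log-likelihood (NLL) loss. It described the expressivity of a network by its input gradient under the prior, and advocated learning a mean and a variance for each weight. That family is known to fail in very wide networks with odd activations (Coker et al., 2022). Many richer families are available, including full covariances, per-layer flows and graphical models over layers. This leaves a basic question: which families give a bound that remains useful as the width grows?

In this work we answer the question for all families defined by a factorization over layers, at fixed depth and on inputs of unit norm. The answer is that some factor must involve *every* layer. The other factors may be arbitrary measurable functions of arbitrarily many weights, and they still cannot keep the KL term bounded. When some three layers share no common factor, the KL term must grow polynomially with the width. For networks with at least three layers this covers every pairwise model, and in particular every Gaussian posterior.

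We then apply the result to variational inference. Below the stated thresholds, the trained posterior predicts essentially no better than the label frequencies, on every training set. In contrast, the exact posterior learns any labeling of finitely many linearly independent inputs from a width-independent number of samples. Our two-layer threshold is optimal for ReLU networks. We do not determine the optimal thresholds for three or more layers.

## 2 Related Work

Input gradients were used to bound the log-partition term of PAC-Bayesian bounds by Adi et al. (2020), Gat et al. (2022) and Casado et al. (2024). We use the input gradient to bound the KL term from below, and we do not rely on their inequalities.

The closest work is by Coker et al. (2022). For mean-field Gaussian posteriors and odd Lipschitz activations, they show that the first two predictive moments approach those of the prior when $m^L/n\to0$. Here $m$ is the sample size and $L$ is the number of weight layers. They also show that convergence to the prior can fail for ReLU. We allow every nonconstant Lipschitz activation and non-Gaussian, dependent posteriors. Our conclusion is that the prediction is nearly constant on the sphere, which is consistent with their counterexample. For mean-field posteriors it holds when $m^2/n\to0$, at every fixed depth. Zhang & Randrianarisoa (2026) study tempering of wide variational linear networks.

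Foong et al. (2020) and Farquhar et al. (2020) show that deep mean-field networks are expressive when the KL cost is disregarded. Ober & Aitchison (2021) argue that independence across layers is harmful, and propose a posterior in which each layer is conditioned on all the preceding ones. Their last factor involves every layer. We prove that such a factor is necessary in the wide limit.

A product of functions, each missing one variable, is the basic object of number-on-the-forehead communication complexity. Our logarithmic bound uses the method of Babai et al. (1992). Our polynomial bound uses the positivity and decoupling arguments of Kelley & Meka (2023) and Kelley et al. (2024). Lemma 3 is a variant of the decomposition of Abboud et al. (2024), and its graded notion of density is in the spirit of Kelley & Lyu (2025). The two-variable case is related to Gap-Hamming bounds (Chakrabarti & Regev, 2012). We also use Gaussian conditioning on the forward pass (Bolthausen, 2014; Yang, 2019) and conditionally independent copies (Zhang & Yeung, 1998).

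## 3 Background

We consider a network with $L\ge2$ weight layers, width $n$ and $k$ classes. For a unit vector $x\in\mathbb R^d$, $d\ge2$, let
$$
h_0=(x,\sigma),\qquad z_l=W_lh_{l-1},\qquad h_l=\big(\phi(z_l)/\sqrt n,\ \sigma\big).\tag{1}
$$
Here $z_1,\dots,z_{L-1}\in\mathbb R^n$, the logits are $z_L\in\mathbb R^k$, and $p(y|x,w)=\mathrm{softmax}(z_L)_y$. The activation $\phi$ is Lipschitz and nonconstant. The constant $\sigma\ge0$ is the scale of the biases, and $\sigma=0$ removes them. Under the prior $p$, all entries of $w=(W_1,\dots,W_L)$ are independent $N(0,1)$. Constants below may depend on $L,k,\phi,\sigma$, but never on $n$.

Let $S$ consist of $m$ independent samples from $D$. We write $L_S(w)$ and $L_D(w)$ for the empirical and expected NLL. A posterior $q$ predicts $p_q(y|x)=\mathbb E_{w\sim q}\,p(y|x,w)$.

**Theorem 1** (Alquier et al. (2016)). *For $\lambda>0$, with probability at least $1-\delta$ over $S$, every $q$ satisfies*
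$$
\mathbb E_qL_D\le\mathbb E_qL_S+\frac{\log\mathbb E_{w\sim p,S'\sim D^m}e^{\lambda(L_D(w)-L_{S'}(w))}+KL(q\|p)+\log(1/\delta)}{\lambda}.\tag{2}
$$

For $\lambda=m$ the part that depends on $q$ is the *variational objective* $\mathbb E_qL_S+KL(q\|p)/m$, which is the normalized negative evidence lower bound. Its unrestricted minimizer is the exact posterior (Germain et al., 2016).

**Definition.** Let $T$ be a set of $t\ge2$ layers. A posterior $q$ *avoids* $T$ if $dq/dp=\prod_{l\in T}\rho_l(w)$, where each $\rho_l$ is finite, nonnegative, measurable, and does not depend on $W_l$.

If the density of $q$ is a product of factors and no factor involves all the layers in $T$, then $q$ avoids $T$. To see this, assign each factor to a layer of $T$ that it misses.

## 4 PAC-Bayesian Lower Bounds for Factorized Posteriors

Our main theorem shows that a posterior which avoids any set of layers must pay a growing KL cost to react to its input. Define
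$$
\kappa_2(n)=n^{1/2},\qquad\kappa_3(n)=n^{1/3},\qquad\kappa_t(n)=\log n\quad(t\ge4).
$$

**Theorem 2.** *Consider the network in Eq. (1). For every $\beta\in(0,1)$ there are $c>0$ and $n_0$, independent of $d$, such that the following holds for $n\ge n_0$. If $q$ avoids a set of $t\ge2$ layers and $KL(q\|p)\le c\,\kappa_t(n)$, then for all unit vectors $x,x'$ and all labels $y$,*
$$
|p_q(y|x)-p_q(y|x')|\le\beta.
$$

Some families covered by the theorem are listed below.

| Family | $t$ | Necessary KL |
|---|---|---|
| Independent layers with arbitrary laws; Markov chains over $L\ge3$ layers | $2$ | $\Omega(n^{1/2})$ |
| Arbitrary potentials between all pairs of layers, including all Gaussians and Gaussian copulas, $L\ge3$ | $3$ | $\Omega(n^{1/3})$ |
| Arbitrary potentials on all sets of $L-1$ layers, including polynomial log-densities of degree below $L$ | $L$ | $\Omega(\log n)$ |

The main ingredient is an inequality for products of Gaussian matrices. Let $\omega_1,\dots,\omega_t$ be independent random elements. Suppose that $v=v(\omega_1)$ and $u=u(\omega_t)$ are standard Gaussian vectors in $\mathbb R^N$, and that $G_j=G_j(\omega_j)$ is a standard Gaussian $N\times N$ matrix for $1<j<t$. Given fixed matrices $S_j$ of operator norm at most one, we call
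$$
X=N^{-(t-1)/2}\,u^\top S_{t-1}G_{t-1}\cdots S_2G_2S_1v
$$
a *chain* of length $t$. It satisfies $\mathbb EX^2\le1$. A *cylinder product* is a function $F=\prod_{j=1}^tF_j$, where $F_j$ takes values in $[0,1]$ and does not depend on $\omega_j$.

**Theorem 3.** *For every $t\ge2$ and $\beta\in(0,1)$ there are $c>0$ and $N_0$ such that, for $N\ge N_0$, every chain of length $t$ and every cylinder product satisfy*
$$
|\mathbb E[FX]|\le\beta\,\mathbb EF+e^{-c\,\kappa_t(N)}.\tag{3}
$$

The proof of Theorem 2 has three steps.

1. We replace $q$ by a mixture of cylinder products, at a cost exponential in its KL-divergence.
2. We write the change in prediction as an integral of the input gradient. Given the forward pass, this gradient is a chain plus a negligible term, and the conditioning preserves cylinder products.
3. We apply Eq. (3).

The difficult case is $t=3$. The classical Cauchy–Schwarz argument leaves an error that is only polynomially small, which permits a KL-divergence of order $\log n$. An exponentially small error requires controlling cylinder products of exponentially small mass. Complete proofs are in Sections 7.1–7.5 of the Appendix.

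## 5 Application to Variational Inference

Theorem 2 limits both what variational training can learn and what Eq. (2) can certify. Let $H(D)$ and $H(S)$ be the entropies of the label under $D$ and in the sample.

**Corollary 1.** *Assume that inputs have unit norm. For every $\beta>0$ there is $c>0$ such that, for all large $n$, every $D$, every $S$, and every $q$ that avoids a set of $t\ge2$ layers:*

*(a) If $m\le c\,\kappa_t(n)$ and the variational objective of $q$ is at most that of the prior, then $\mathbb E_D[-\log p_q(y|x)]\ge H(D)-\beta$.*

*(b) If $\lambda\le c\,\kappa_t(n)$, the right-hand side of Eq. (2) is at least $H(S)-\beta$.*

Part (a) applies to any optimizer that improves on the prior. The next statement shows that the failure is due to the factorization. Let $R(q)=1-\mathbb E_D\,p_q(y|x)$ be the error of a label drawn from the prediction.

**Proposition 1.** *Let $D$ be supported on finitely many linearly independent unit vectors, each with a single label.*

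*(a) The exact posterior $q_S$ satisfies $\limsup_{n\to\infty}\mathbb E_SR(q_S)\le C_Dm^{-1/3}$.*

*(b) If $\phi$ is the ReLU, then for every $\varepsilon>0$ and all large $n$ some $q$ has $\mathbb E_qL_D\le\varepsilon$ and $KL(q\|p)\le C_{D,\varepsilon}\sqrt n$, with $W_L$ independent of the other layers.*

Corollary 1(a) and Proposition 1(a) give a complete classification. Fix such a $D$ with at least two labels, and specify a family by listing the sets of layers that may share a factor. The family reaches arbitrarily small error with a width-independent sample size if and only if the list contains the set of all layers.

The posterior in Proposition 1(b) avoids $\{1,L\}$, so the order $n^{1/2}$ in Theorem 2 is optimal for $t=2$. For $L=3$ it is a pairwise model. The optimal exponent for pairwise models on three ReLU layers therefore lies between $1/3$ and $1/2$. Proofs are in Section 7.6.

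## 6 Discussion and Future Work

We showed that, on normalized inputs, a wide Bayesian classifier of fixed depth needs an interaction among all its layers in order to learn at a bounded KL cost. No choice of lower-order potentials replaces that interaction.

The results are asymptotic in the width, and the constants are not optimized. They concern the centered prior in Eq. (1), and do not cover priors centered at a random initialization. The main open question is whether $\kappa_t(n)$ can be replaced by $n^{1/2}$ for every $t$. We do not know any polynomial lower bound for $t\ge4$.

## References

- A. Abboud, N. Fischer, Z. Kelley, S. Lovett, R. Meka. New graph decompositions and combinatorial Boolean matrix multiplication algorithms. STOC, 2024.
- Y. Adi, Y. Nemcovsky, A. Schwing, T. Hazan. On the generalization of Bayesian deep nets for multi-class classification. arXiv:2002.09866, 2020.
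- P. Alquier, J. Ridgway, N. Chopin. On the properties of variational approximations of Gibbs posteriors. JMLR, 2016.
- L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. JCSS, 1992.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- I. Casado, L. Ortega, A. Pérez, A. Masegosa. PAC-Bayes-Chernoff bounds for unbounded losses. NeurIPS, 2024.
- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
- B. Coker, W. Bruinsma, D. Burt, W. Pan, F. Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. AISTATS, 2022.
- S. Farquhar, L. Smith, Y. Gal. Liberty or depth: deep Bayesian neural nets do not need complex weight posterior approximations. NeurIPS, 2020.
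- A. Foong, D. Burt, Y. Li, R. Turner. On the expressiveness of approximate inference in Bayesian neural networks. NeurIPS, 2020.
- I. Gat, Y. Adi, A. Schwing, T. Hazan. On the importance of gradient norm in PAC-Bayesian bounds. NeurIPS, 2022.
- P. Germain, F. Bach, A. Lacoste, S. Lacoste-Julien. PAC-Bayesian theory meets Bayesian inference. NeurIPS, 2016.
- Z. Kelley, S. Lovett, R. Meka. Explicit separations between randomized and deterministic number-on-forehead communication. STOC, 2024.
- Z. Kelley, X. Lyu. More efficient sifting for grid norms, and applications to multiparty communication complexity. 2025.
- Z. Kelley, R. Meka. Strong bounds for 3-progressions. FOCS, 2023.
- E. Nelson. The free Markoff field. J. Funct. Anal., 1973.
- S. Ober, L. Aitchison. Global inducing point variational posteriors for Bayesian neural networks and deep Gaussian processes. ICML, 2021.
- G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.
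- I. Zhang, T. Randrianarisoa. The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132, 2026.
- Z. Zhang, R. Yeung. On characterization of entropy function via information inequalities. IEEE Trans. Inf. Theory, 1998.

## 7 Appendix

Positive constants $c,C$ may change from line to line. Matrix norms are operator norms unless marked otherwise. A *cylinder product for $T$* is a function $F(w)=\prod_{l\in T}F_l(w)$, where $F_l$ takes values in $[0,1]$ and does not depend on $W_l$.

### 7.1 Reduction to Cylinder Products - Proof

**Lemma 1.** *Let $q$ avoid $T$, let $KL(q\|p)\le K$, and let $\beta\in(0,1)$. There is a measure $\tilde q\le q$ of mass at least $1-\beta$ whose density with respect to $p$ is $e^{K'}$ times an average of cylinder products for $T$, where $K'=C_t(K+1)/\beta$.*

*Proof.* Write $T=\{l_1,\dots,l_t\}$ and $\rho=dq/dp$. Draw $w\sim q$. For $j=1,\dots,t$, draw a copy $W'_{l_j}$ from the conditional law of $W_{l_j}$ given all other variables drawn so far. Let $r_j$ be the density of that conditional law with respect to the prior, evaluated at $W'_{l_j}$. It does not depend on $W_{l_j}$.

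The joint density of all variables with respect to independent priors is $\rho(w)\prod_jr_j$. By the chain rule, $\mathbb E\log r_j$ is at most the KL-divergence of the joint law before step $j$. Hence $\mathbb E\log r_j\le2^{j-1}K$.

For $\nu\in\{0,1\}^t$, let $w^\nu$ be $w$ with $W_{l_j}$ replaced by its copy whenever $\nu_j=1$. The joint law after step $j$ is symmetric in $W_{l_j}$ and $W'_{l_j}$. By induction, every $w^\nu$ has law $q$.

The factor $\rho_{l_j}(w^\nu)$ does not depend on $\nu_j$. Thus, if $\rho(w^\nu)>0$ for all $\nu\ne0$, then $\rho(w)>0$ and the factors cancel in pairs, giving
$$
\rho(w)=\prod_{\nu\ne0}\rho(w^\nu)^{(-1)^{|\nu|+1}}.\tag{4}
$$

The negative part of a log-density ratio has expectation at most one under the law in its numerator. By Markov's inequality, for $M=C_t(K+1)/\beta$ the event
$$
E=\{|\log\rho(w^\nu)|\le M\ \text{for all }\nu\ne0,\quad\log r_j\le M\ \text{for all }j\}
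$$
has probability at least $1-\beta$. Let $\tilde q$ be the law of $w$ restricted to $E$. Its density is the average of $\rho(w)\prod_jr_j\,1_E$ over copies drawn from the prior.

Fix the copies. By Eq. (4), this integrand is a product of $2^t-1+t$ functions with values in $[0,e^M]$, each of which misses a layer of $T$. Dividing each by $e^M$ gives a cylinder product. $\square$

### 7.2 Lower Bounds for Factorized Posteriors - Proof

Fix $x,x',y$ and put $\Delta(w)=p(y|x',w)-p(y|x,w)$. In this section we assume Theorem 3.

**Lemma 2.** *For every $\beta\in(0,1)$ there is $c>0$ such that, for large $n$, every cylinder product for $T$ satisfies $|\mathbb E_p[F\Delta]|\le\beta\,\mathbb E_pF+e^{-c\kappa_t(n)}$.*

*Proof.* Join $x$ to $x'$ by a unit-speed arc of the sphere, of length at most $\pi$. Let $\psi$ be the $y$-th softmax coordinate, so that $\|\nabla\psi\|\le1$. Then $\Delta$ is the integral along the arc of the input derivative
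$$
J=\nabla\psi(z_L)^\top W_LA_{L-1}W_{L-1}\cdots A_1W_1\dot h_0 .
$$
Here $\dot h_0=(\dot x,0)$ is a unit vector orthogonal to $h_0$. The matrix $A_l$ is $\mathrm{diag}(\phi'(z_l))/\sqrt n$ with a zero row appended, and we set $\phi'=0$ where the derivative does not exist. In particular $\|A_l\|\le C/\sqrt n$. After rescaling $\beta$, it suffices to prove the inequality for $J$, uniformly over points of the arc.

*Conditioning.* Let $P_l$ project onto $h_{l-1}^\perp$. Conditioning one layer at a time, we may write
$$
W_l=\frac{z_lh_{l-1}^\top}{\|h_{l-1}\|^2}+G_lP_l ,\tag{25a}
$$
where the $G_l$ are independent standard Gaussian matrices, independent of $z=(z_1,\dots,z_L)$. We call the first summand *radial*, and interpret it as zero if $h_{l-1}=0$. Given $z$, the matrix $W_l$ is a function of $G_l$ alone, so $F_l$ does not depend on $G_l$.

Outside an event of probability $Ce^{-cn}$, for all $1\le l<L$,
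$$
c\le\|h_l\|\le C,\quad\|z_l\|\le C\sqrt n,\quad\|G_{l+1}\|\le4\sqrt n,\quad\|G_1\dot h_0\|\le2\sqrt n.\tag{5}
$$
The upper bounds are standard Gaussian tail bounds. For the lower bound, $|\phi|$ is bounded away from zero on some interval. Given $\|h_{l-1}\|\in[c,C]$, each coordinate of $z_l$ falls in that interval independently with probability at least $c$.

Expand every $W_l$ in $J$ into its two summands. Let $J_0$ be the term with no radial summand, and let $J_1=J-J_0$. Submultiplicativity of norms shows that $J_0$ and $J_1$ have $L^2$ norm at most $C\sqrt n$.

*Radial terms.* The radial summand of layer $1$ annihilates $\dot h_0$. Consider a term of $J_1$ whose lowest radial layer is $l\ge2$. It splits at that layer into a product of two scalars.

The lower scalar has the form $e^\top G_{l-1}e'$, with $e,e'$ independent of $G_{l-1}$. Under Eq. (5), $\|e\|\|e'\|\le C/\sqrt n$.

If layer $L$ is radial, the upper scalar is at most $C\|z_L\|$ under Eq. (5), and $z_L/\|h_{L-1}\|$ is standard Gaussian in $\mathbb R^k$. Otherwise the upper scalar has the form $e^\top G_Le'$, with $e,e'$ independent of $G_L$ and $\|e\|\|e'\|\le C$.

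Thus, under Eq. (5), each term is at most $C\|\xi\|\|\xi'\|/\sqrt n$, where $\xi,\xi'$ are standard Gaussian vectors of dimension at most $k$, possibly dependent. It follows that $\Pr(|J_1|>\beta)\le Ce^{-c\beta\sqrt n}$. By Cauchy–Schwarz,
$$
\mathbb E[F|J_1|]\le\beta\,\mathbb EF+C\sqrt n\,e^{-c\beta\sqrt n}.
$$

*The main term.* Condition on $z$ and on $G_l$ for $l\notin T$. Suppose that these variables satisfy their parts of Eq. (5). The complementary event contributes at most $C\sqrt n\,e^{-cn}$. With $T=\{l_1<\dots<l_t\}$,
$$
J_0=\alpha^\top G_{l_t}B_{t-1}G_{l_{t-1}}\cdots B_1G_{l_1}\gamma ,
$$
where $\|\alpha\|,\|\gamma\|\le C$ and $\|B_j\|\le C/\sqrt n$ are now fixed. Indeed, each $B_j$ contains one more matrix $A_l$ than it contains matrices $G_l$.

If $\alpha$ or $\gamma$ vanishes, there is nothing to prove. Otherwise take $u=G_{l_t}^\top\alpha/\|\alpha\|$ and $v=G_{l_1}\gamma/\|\gamma\|$. Pad the Gaussian objects to dimension $N=n+1$ with fresh Gaussians, and pad the $B_j$ with zeros. Then $J_0=CX$ for a chain $X$ of length $t$, and $F$ is a cylinder product in the same variables. Apply Theorem 3 with $\beta/C$ and average over the conditioning. Since $\kappa_t(n)\le\sqrt n$, the lemma follows. $\square$

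*Proof of Theorem 2.* Apply Lemmas 1 and 2 with $\beta/3$. Since $|\Delta|\le1$ and $\tilde q$ has mass at most one,
$$
|\mathbb E_q\Delta|\le\frac\beta3+\frac\beta3+\exp\big(3C_t(K+1)/\beta-c\,\kappa_t(n)\big).
$$
The last term is at most $\beta/3$ if $K$ is a sufficiently small multiple of $\kappa_t(n)$ and $n$ is large. $\square$

### 7.3 Chains of Length Two and of General Length - Proof

*The case $t=2$.* Put $\alpha_j=\mathbb EF_j$ and $\alpha=\mathbb EF=\alpha_1\alpha_2$. If $\alpha\le e^{-\beta\sqrt N}$, then $|\mathbb E[FX]|\le\sqrt\alpha\le e^{-\beta\sqrt N/2}$.

Otherwise, the entropy inequality applied to linear functions gives $\|\mathbb E[F_2v]\|\le\alpha_2\sqrt{2\log(1/\alpha_2)}$, and likewise for $F_1u$. Hence
$$
|\mathbb E[FX]|\le\alpha\log(1/\alpha)/\sqrt N\le\beta\alpha .
$$

*General $t$.* Take two independent copies $\omega_j^0,\omega_j^1$ of each variable. For $\nu\in\{0,1\}^t$, let $X_\nu$ be the chain evaluated at $(\omega_j^{\nu_j})_j$. Apply Cauchy–Schwarz $t$ times, each time duplicating $\omega_j$ and discarding the factors that come from $F_j$. This gives the box-norm inequality of Babai et al. (1992),
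$$
|\mathbb E[FX]|^{2^t}\le\mathbb E\prod_\nu X_\nu .
$$
Write $X_\nu=\langle u^{\nu_t},y_\nu\rangle$. Every moment of $X_\nu$ and of $\|y_\nu\|$ is bounded uniformly in $N$. Gaussian integration by parts in $u^0$ gives
$$
\mathbb E\prod_\nu X_\nu=\sum_{\nu\ne0,\ \nu_t=0}\mathbb E\Big[\langle y_0,y_\nu\rangle\prod_{\nu'\ne0,\nu}X_{\nu'}\Big].
$$
For each term choose $j<t$ with $\nu_j=1$. The Gaussian vector or matrix attached to $\omega_j^0$ occurs linearly in $y_0$ and does not occur in $y_\nu$. Given the other variables, $\langle y_0,y_\nu\rangle$ is therefore a centered Gaussian. Its standard deviation is at most $N^{-(t-1)/2}\|y_\nu\|$ times the norms of the other $t-2$ Gaussian factors of $y_0$. So its $L^2$ norm is $O(N^{-1/2})$.

We conclude that $|\mathbb E[FX]|\le C_tN^{-1/2^{t+1}}$, which proves Theorem 3 for $t\ge4$. $\square$

### 7.4 Finding a Regular Box - Proof

In this section $|\cdot|$ denotes probability measure, and notation is local. For $U\subset A\times\Omega$, the *row* $U_a$ is $\{\omega:(a,\omega)\in U\}$, and *columns* are defined similarly. The *density* of $U$ in a rectangle $R$ is $|U\cap R|/|R|$.

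We call $U$ *$(\Lambda,\alpha,s)$-regular*, where $\Lambda\ge1$, if two conditions hold:

- every row has measure zero or at least $\alpha$;
- the density of $U$ in every rectangle $R$ is at most $\Lambda\alpha|R|^{-1/s}$.

Fix $Y:A\times\Omega\times B\to[-1,1]$. For $U\subset A\times\Omega$ and $V\subset B\times\Omega$, define
$$
\mu(U,V)=\mathbb E_{a,b}\Big(\mathbb E_\omega\big[1_U(a,\omega)1_V(b,\omega)Y(a,\omega,b)\big]\Big)_+ .
$$
This quantity is subadditive under partitions of $U$ or of $V$. A *box* is a product of subsets of $A,\Omega,B$. The *value* of a pair $(U,V)$ contained in a box $Q$ is $\mu(U,V)/|Q|$.

**Lemma 3.** *There is an absolute constant $M\ge1$ with the following property. Let $K\ge1$, $0<\varepsilon\le1/4$ and $s\ge4/\varepsilon$. Suppose that some pair has $\mu\ge e^{-K}$. Then there is a box of measure at least $e^{-MsK}$ containing a pair $(U,V)$ of value at least $e^{-MK}$. With measures normalized on this box, $U$ is $(1+3\varepsilon,\alpha,s)$-regular and $V$ is $(M,\alpha',s)$-regular, where $\alpha,\alpha'\ge e^{-MK}$.*

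*Proof.* Put $\eta=1/(4s)$. Consider a pair in a box $Q$, with value $\delta>0$ and densities $\alpha_U,\alpha_V$ in that box. Define its *score* as $\delta|Q|^\eta(\alpha_U\alpha_V)^{-1/4}$. Since $\delta\le\min(\alpha_U,\alpha_V)$, the score is at most $|Q|^\eta(\alpha_U\alpha_V)^{1/4}\le1$.

Choose a box and a pair whose score is at least half the supremum, and hence at least $e^{-2K}$. Then
$$
|Q|\ge e^{-8sK},\qquad\alpha_U\alpha_V\ge e^{-8K},\qquad\delta\ge e^{-4K}.
$$
Normalize the measures on $Q$, and call its sides $A,\Omega,B$. By near-maximality, any pair in a sub-box of measure $\tau$, with densities $x\alpha_U$ and $y\alpha_V$ there, satisfies
$$
\mu\le2\delta\,\tau^{1-\eta}(xy)^{1/4}.\tag{6}
$$
We now discard parts of $U$ and $V$. The absolute constants $M_1,\dots,M_5$ are chosen successively large, and $\alpha_U,\alpha_V,\delta$ keep their initial values.

*Step 1: heavy columns.* The columns of $U$ of measure above $M_1\alpha_U$ form a set of measure $\tau\le1/M_1$. In the corresponding sub-box $x,y\le1/\tau$. By Eq. (6), deleting these columns from $U$ loses at most $2\delta M_1^{-1/4}\le\delta/8$.

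*Step 2: dense rectangles of $V$.* Suppose that the current $V$ has density $y\alpha_V$ in a rectangle $R$, with $y>M_2|R|^{-1/s}$. Delete $V\cap R$ and repeat. Each such $R$ has measure at least $(M_2\alpha_V)^s$, so the process terminates. Moreover $\sum_R|R|y\le1$.

By Step 1 we have $x\le M_1$, and $|R|^{-\eta}\le y^{1/4}$. Thus the total loss is at most
$$
\sum_R2\delta M_1^{1/4}|R|y^{1/2}\le2\delta M_1^{1/4}M_2^{-1/2}\le\delta/8 .
$$
Afterwards $V$ has density at most $M_2\alpha_V|R|^{-1/s}$ in every rectangle $R$.

*Step 3: regular pieces of $U$.* While the remaining part of $U$ has measure above $\alpha_U/M_3$, choose a rectangle $R=A_R\times\Omega_R$ as follows. If $x\alpha_U$ is the density of the remaining part in $R$, require that $x|R|^{1/s}$ exceed $1/M_3$ and be within a factor $1+\varepsilon^2$ of its supremum.

Call a row of $R$ *good* if its density is at least $(1-\varepsilon)x\alpha_U$, and let $\tau$ be the fraction of good rows. Near-maximality and the inequality $\tau^{1-1/s}\le\tau+1/s$ give
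$$
1\le(1+\varepsilon^2)\tau^{1-1/s}+(1-\varepsilon)(1-\tau)\le1+\varepsilon^2+1/s-\varepsilon(1-\tau).
$$
Hence $\tau\ge1/2$. Remove the part of $U\cap R$ in the good rows as a piece $U_R$.

This piece has measure at least $|R|x\alpha_U/3$. Within $R$ it is $(1+3\varepsilon,(1-\varepsilon)x\alpha_U,s)$-regular, because $(1+\varepsilon^2)/(1-\varepsilon)\le1+3\varepsilon$. Since $|R|\ge(\alpha_U/M_3)^s$ and $x>1/M_3$, the process terminates. The pieces satisfy
$$
\sum_R|R|x\le3,\qquad\sum_R|R|\le3M_3 .
$$

By Eq. (6), the final remainder contributes at most $2\delta M_3^{-1/4}\le\delta/8$. For each piece, $|R|^{-1/s}\le M_3x$, so Step 2 bounds the density of $V$ in $B\times\Omega_R$ by $M_2M_3x\alpha_V$. Eq. (6) then gives
$$
\mu(U_R,V)\le2\delta(M_2M_3^2)^{1/4}|R|x^{3/4}.
$$
The pieces with $x>M_4$ contribute at most $6\delta(M_2M_3^2/M_4)^{1/4}\le\delta/8$ in total.

The other pieces therefore contribute at least $\delta/2$. One of them has value at least $\delta/(6M_3)$ in its box $A_R\times\Omega_R\times B$. Fix this piece, and restrict $V$ to $B\times\Omega_R$. Note that $|R|\ge(M_3M_4)^{-s}$.

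*Step 4: light rows of $V$.* Delete the rows of $V$ whose density in $\Omega_R$ is below $\alpha_V/M_5$. By Eq. (6), the value drops by at most $2\delta(M_3M_4^2/M_5)^{1/4}\le\delta/(12M_3)$. By Step 2, what remains is $(M_2M_3M_4M_5,\alpha_V/M_5,s)$-regular in $B\times\Omega_R$. All the claims follow for a sufficiently large $M$. $\square$

For a regular $U$, define the *normalized rows* $f_a=1_{U_a}/|U_a|$, with $f_a\equiv1$ when $|U_a|=0$. Inner products below are in $L^2(\Omega)$.

**Lemma 4.** *If $U$ is $(\Lambda,\alpha,s)$-regular and $1\le j\le s/2$, then $\mathbb E_{a,a'}\langle f_a,f_{a'}\rangle^j\le2\Lambda^j/\alpha$.*

*Proof.* If $|U_a|=0$, the inner product is one. Otherwise fix $a$ and $\xi\ge1$, and let $\tau$ be the measure of $\{a':\langle f_a,f_{a'}\rangle>\Lambda\xi\}$. Each such row has density above $\Lambda\alpha\xi$ on $U_a$, and $|U_a|\ge\alpha$. Regularity gives $\xi\le(\tau\alpha)^{-1/s}$, that is, $\tau\le\xi^{-s}/\alpha$. Integrating this tail bounds the moment by $\Lambda^j\big(1+\frac{j}{\alpha(s-j)}\big)$. $\square$

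### 7.5 Chains of Length Three - Proof

We use Nelson's (1973) inequality in the following form. Suppose that the pairs $(u_i,v_i)$ are independent, each with standard Gaussian marginals and jointly Gaussian with correlation in $[0,\rho]$. Then $\mathbb E[\varphi(u)\chi(v)]\le\|\varphi\|_{1+\rho}\|\chi\|_{1+\rho}$.

**Lemma 5.** *Let $u,v$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $\|H\|\le\rho\le1$. If $\varphi,\chi$ take values in $[0,1]$ and vanish outside the ball of radius $2\sqrt N$, then*
$$
\mathbb E\big[\varphi(u)\chi(v)e^{u^\top Hv}\big]\le e^{4N\rho^2}(\mathbb E\varphi\,\mathbb E\chi)^{1-\rho}.
$$

*Proof.* By rotation invariance, assume that $H$ is diagonal with nonnegative entries. Choose $r_i\in[0,H_{ii}]$ with $r_i/(1-r_i^2)=H_{ii}$. The Gaussian law with correlations $r_i$ has density at least
$$
\exp\big(u^\top Hv-\rho^2(\|u\|^2+\|v\|^2)/2\big)
$$
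with respect to the independent law. Apply Nelson's inequality, together with $\varphi^{1+\rho}\le\varphi$, $\chi^{1+\rho}\le\chi$ and $1/(1+\rho)\ge1-\rho$. $\square$

*Proof of Theorem 3 for $t=3$.* Write $(a,\omega,b)=(\omega_1,\omega_2,\omega_3)$ and $G=G_2$. Let $K=c_0N^{1/3}$, where $c_0>0$ will depend only on $\beta$. Since $-X$ is also a chain, it suffices to refute $\mathbb E[F(X-\beta)]>e^{-K}$ for large $N$. Assume this inequality.

*Passing to a regular box.* Condition the three spaces on $\|v\|\le2\sqrt N$, $\|G\|\le3\sqrt N$ and $\|u\|\le2\sqrt N$, respectively. Each condition fails with probability at most $e^{-N/2}$, so the discarded part contributes at most $4e^{-N/4}$. On the conditioned spaces $|X|\le12\sqrt N$. Hence $Y=(X-\beta)/(13\sqrt N)$ satisfies $|Y|\le1$, and $\mathbb E[FY]\ge e^{-2K}$ for large $N$.

The factor $F_2$ does not depend on $\omega$. Taking positive parts therefore gives $\mathbb E_{a,b}(\mathbb E_\omega[F_1F_3Y])_+\ge e^{-2K}$. This expression is convex in each of $F_1$ and $F_3$, and each is the average of the indicators of its upper level sets. So some pair of level sets has $\mu\ge e^{-2K}$.

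Let $M$ be as in Lemma 3, and set $K_1=2MK$ and $\theta=\beta/100$. Since $e^{36\theta^2}<1+\theta\beta$, we can choose $\varepsilon$, with $1/\varepsilon\ge4$ an integer, such that $\zeta=(e^5M\varepsilon)^{1/2}$ satisfies
$$
e^{36\theta^2+3\zeta}\le(1+\theta\beta)(1-e\zeta).\tag{7}
$$
Let $r$ be the least even integer with $r\ge2K_1/\zeta$, and let $s=2r/\varepsilon$. Both are of order $K$, with constants that depend only on $\beta$.

Lemma 3 gives a box $A\times\Omega\times B$ and a regular pair $(U,V)$ of value at least $e^{-K_1}$. From now on $a,\omega,b$ are drawn from this box. Let $f_a$ and $g_b$ be the normalized rows of $U$ and $V$, which are bounded by $e^{K_1}$. Define
$$
Z(a,b)=\mathbb E_\omega[f_ag_b],\qquad Z_\theta(a,b)=\mathbb E_\omega[f_ag_be^{\theta X}].
$$

*The function $Z$ is nearly constant.* Put $\Gamma=\langle f_a-1,f_{a'}-1\rangle=\langle f_a,f_{a'}\rangle-1$. Every moment $\mathbb E\Gamma^j=\|\mathbb E_a(f_a-1)^{\otimes j}\|^2$ is nonnegative. The binomial expansion and Lemma 4 give
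$$
\varepsilon^{-r}\,\mathbb E\Gamma^r\le\binom{r/\varepsilon}{r}\mathbb E\Gamma^r\le\mathbb E(1+\Gamma)^{r/\varepsilon}\le2e^{K_1}(1+3\varepsilon)^{r/\varepsilon}\le e^{4r}.
$$
Lemma 4 also gives $\mathbb E\langle g_b,g_{b'}\rangle^r\le(eM)^r$. Since $Z-1=\langle f_a-1,g_b\rangle$, Cauchy–Schwarz yields
$$
\mathbb E(Z-1)^r=\big\langle\mathbb E_a(f_a-1)^{\otimes r},\ \mathbb E_bg_b^{\otimes r}\big\rangle\le(e^4\varepsilon)^{r/2}(eM)^{r/2}=\zeta^r.\tag{8}
$$

*The tilted function is not much larger.* Expanding the $r$-th power with independent $\omega^1,\dots,\omega^r\in\Omega$,
$$
\mathbb EZ_\theta^r=\mathbb E_{\omega^1,\dots,\omega^r}\,\mathbb E_{a,b}\Big[e^{u^\top Hv}\prod_{j=1}^rf_a(\omega^j)g_b(\omega^j)\Big],\qquad H=\frac\theta NS_2\Big(\sum_jG(\omega^j)\Big)S_1 .
$$
Put $\rho=3\theta\sqrt{r/N}$. Under the original, unconditioned law, $\|H\|>\rho$ has probability at most $e^{-N/2}$. The set $\Omega$ has original measure at least $e^{-sK_1}/2$. Thus this event contributes at most
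$$
(2e^{sK_1})^r\,e^{-N/2}\,e^{2rK_1+12r\sqrt N}=\exp\big(O(K^3)+O(K\sqrt N)-N/2\big).
$$
This is at most one when $c_0$ is small and $N$ is large.

Now fix $\omega^1,\dots,\omega^r$ with $\|H\|\le\rho$, and let $\tau=\mathbb E_{a,b}\prod_jf_a(\omega^j)g_b(\omega^j)$. Apply Lemma 5 under the original law to the conditional expectations, given $u$ and $v$, of
$$
1_B(b)\prod_je^{-K_1}g_b(\omega^j)\qquad\text{and}\qquad1_A(a)\prod_je^{-K_1}f_a(\omega^j).
$$
The set $A\times B$ has original measure at least $e^{-sK_1}/4$. Hence the inner expectation is at most
$$
e^{36\theta^2r}\,\tau^{1-\rho}\exp\big(\rho(sK_1+2rK_1+2)\big).
$$
The last exponent is $r\cdot O(K^{3/2}/\sqrt N)=r\cdot O(c_0^{3/2})$, which is at most $\zeta r/2$ for small $c_0$. By Jensen's inequality and Eq. (8),
$$
\mathbb E\tau^{1-\rho}\le(\mathbb EZ^r)^{1-\rho}\le e^{\zeta r}.
$$
Combining the two events, and using $\zeta r\ge2$, we obtain
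$$
\mathbb EZ_\theta^r\le e^{(36\theta^2+3\zeta/2)r}+1\le e^{(36\theta^2+2\zeta)r}.\tag{9}
$$

*Conclusion.* By Markov's inequality and Eqs. (8) and (9), outside a set of pairs $(a,b)$ of measure at most $2e^{-\zeta r}$,
$$
Z\ge1-e\zeta\qquad\text{and}\qquad Z_\theta\le e^{36\theta^2+3\zeta}.
$$
For every such pair, the inequality $\theta X\le e^{\theta X}-1$ and Eq. (7) give
$$
\theta\,\mathbb E_\omega[f_ag_b(X-\beta)]\le Z_\theta-(1+\theta\beta)Z\le0 .
$$
Therefore $\mathbb E_\omega[1_U1_VY]\le0$ for that pair. This is also true when one of the two rows has measure zero. So the value of $(U,V)$ is at most $2e^{-\zeta r}\le2e^{-2K_1}<e^{-K_1}$, a contradiction. $\square$

### 7.6 Application to Variational Inference - Proof

*Proof of Corollary 1.* Apply Theorem 2 with $\beta'=\min(\beta,1)/k$. Whenever it applies to $q$, there is a distribution $\pi$ on labels such that $p_q(y|x)\le\pi(y)+\beta'$ for all unit $x$. The vector $(\pi+\beta')/(1+k\beta')$ is a probability distribution. By Gibbs' inequality, the NLL of $p_q$ under any data law is at least its label entropy minus $\log(1+k\beta')$, and $\log(1+k\beta')\le\beta$.

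For (a), the prior satisfies $\mathbb E_pL_S\le\log k+2\max_i\mathbb E_p\|z_L(x_i)\|\le C$. Hence $KL(q\|p)\le Cm$, and Theorem 2 applies for small $c$.

For (b), the log-partition term in Eq. (2) is nonnegative by Jensen's inequality. If $KL(q\|p)\ge\lambda\log k$, the claim is immediate. Otherwise Theorem 2 applies, and $\mathbb E_qL_S$ is at least the empirical NLL of $p_q$, again by Jensen's inequality. $\square$

*Proof of Proposition 1.* Let $x_i$ be the support points and $y_i$ their labels. Let $\Phi_l$ have columns $h_l(x_i)$. By the law of large numbers, applied one layer at a time, $\Phi_l^\top\Phi_l$ converges in probability under the prior to a matrix $\Sigma_l$.

Each $\Sigma_l$ is positive definite. For $l=0$ this is linear independence. For the induction step, a nondegenerate Gaussian vector $\xi$ has full support. Since $\phi$ is continuous and nonconstant, the variables $\phi(\xi_i)$ are linearly independent.

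Let $E$ be the matrix with columns $e_{y_i}$. For a layer $l$ and $a>0$, define the shift
$$
\Xi=aE(\Phi_{l-1}^\top\Phi_{l-1})^{-1}\Phi_{l-1}^\top
$$
on the event $\Phi_{l-1}^\top\Phi_{l-1}\succeq\Sigma_{l-1}/2$, and set $\Xi=0$ otherwise. Add it to the first $k$ rows of $W_l$. This costs $\mathbb E\|\Xi\|_F^2/2\le C_Da^2$ in KL-divergence. With probability tending to one, it adds $ae_{y_i}$ to the first $k$ coordinates of $z_l(x_i)$ for every $i$.

We use the following estimate. If the logits equal $\tau e_{y_i}+\xi$ with $\tau\ge1$ and $\mathbb E\|\xi\|^2\le C$, then the expected NLL is at most
$$
ke^{-\tau/2}+\mathbb E\big[(\log(1+k)+2\|\xi\|)1_{\|\xi\|>\tau/4}\big]\le C/\tau .\tag{10}
$$
In both constructions below, the event $\Xi=0$ contributes $o(1)$ to the expected NLL, by Cauchy–Schwarz.

For (a), shift the last layer with $a=\tau$. The resulting $q$ has $\mathbb E_qL_D\le C/\tau+o(1)$ and $KL(q\|p)\le C_D\tau^2$. Put $R(w)=1-\mathbb E_D\,p(y|x,w)$. Then
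$$
\mathbb E_Se^{-mL_S(w)}=(1-R(w))^m\le e^{-mR(w)} .
$$
The Donsker–Varadhan inequality, Jensen's inequality and the optimality of $q_S$ give
$$
\mathbb E_SR(q_S)\le\mathbb E_S\Big[\mathbb E_{q_S}L_S+\frac{KL(q_S\|p)}m\Big]\le\mathbb E_qL_D+\frac{KL(q\|p)}m .
$$
Take $\tau=m^{1/3}$.

For (b), shift layer $L-1$ with $a=\sqrt\tau\,n^{1/4}$, and add $aI_k$ to the first $k$ columns of $W_L$. The last layer remains independent of the others, and the KL-divergence is $O(\tau\sqrt n)$. The ReLU is $1$-Lipschitz and $a^2/\sqrt n=\tau$. So, when $\Xi\ne0$ and $n\ge\tau^2$, the logits at $x_i$ equal $\tau e_{y_i}$ plus a noise vector of bounded second moment. Apply Eq. (10) with $\tau$ a large multiple of $1/\varepsilon$. $\square$
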